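# The feasibility price of choosing the removal order by cost in fully-supported scenario programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known sampling-and-discarding scheme removes $r$ of $m$ scenarios from a convex program in $d$ variables. It deletes whole support sets and then uses an ordering of the scenarios to delete part of one more. If the ordering is fixed in advance, the violation probability is at most about $(\lceil r\rceil_d+d)/m$, where $\lceil r\rceil_d$ is $r$ rounded up to a multiple of $d$. We show that this guarantee is lost if the ordering is chosen to minimize the cost. For fully-supported programs we prove a finite-sample bound that covers all orderings at once, and we construct minimum width regression problems that limit any improvement of it. As $m\to\infty$ and then $d\to\infty$, with $r=o(d^2)$, the term $d$ must become $\kappa^\star d$ for the worst remainder of $r$ modulo $d$, where $\kappa^\star\approx2.077$ is optimal. In the same limit, we find the exact constant for remainders $\alpha d$ with $0.68\le\alpha<1$. The original level fails for $0.15\le\alpha<1$ and survives for $0<\alpha\le0.09$.

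*Keywords:* Scenario approach; Sampling-and-discarding; Lower bounds; Interval predictors

## 1. Introduction

The scenario approach replaces an uncertain constraint by finitely many sampled ones and bounds the probability that the resulting decision violates a new sample (Campi & Garatti, 2008). Discarding some of the samples lowers the cost. The bound of Calafiore (2010) and Campi and Garatti (2011) covers any removal rule whose discarded scenarios end up violated, but it contains a combinatorial factor.

Romao, Papachristodoulou, and Margellos (2023b) eliminate this factor for a cascade that removes one support set per stage. The number $r$ of discarded scenarios is then a multiple of the dimension $d$. Romao, Margellos, and Papachristodoulou (2021, 2023a) reach every $r$ by ordering the scenarios and removing the first few members of the last support set. Romao et al. (2023a, Section 4.2) remark that their bound holds for any ordering while the cost depends on it, and they leave this dependence open. It is then tempting to compare the orderings and keep the cheapest.

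Other results do not determine the risk of doing so. Gärtner, Lengler, and Szedlák (2016) estimate the expected number of violations after arbitrary removals, but only up to constant factors. The exact laws of Calafiore (2026a) need a subsample that reproduces the removal path. Calafiore (2026b) certifies optimal discarding a posteriori, through a subsample whose size can reach $d(r+1)$.

Our contribution has two parts. First, we give a finite-sample guarantee for fully-supported programs that holds however the ordering is chosen. Second, we construct fully-supported linear programs for which the cheapest ordering exceeds the fixed-order level with probability close to one. For large samples and large dimension the two results match at the worst remainder, and at every remainder proportion from $0.68$ upwards. A gap remains for smaller proportions. Nothing here contradicts the guarantee for an ordering fixed in advance.

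Section 2 collects background, and Section 3 recalls the removal scheme. Section 4.1 explains the construction in three variables, and Section 4.2 states the results. Section 5 evaluates the bounds. Proofs are in the Appendix.

## 2. Background on the scenario approach

Let $S=\{\delta_1,\dots,\delta_m\}$ be independent samples from a distribution $\mathbb P$ on $\Delta$. For $T\subset S$, let $z(T)$ be the solution of

$$
\underset{x\in\mathcal X\subset\mathbb R^d}{\text{minimize}}\quad c^\top x\qquad\text{subject to}\quad g(x,\delta)\le0,\quad\delta\in T. \tag{1}
$$

As is customary, we take the measurability of solutions and events for granted.

**Assumption 1.** The set $\mathcal X$ is closed and convex with non-empty interior, and each $g(\cdot,\delta)$ is convex. Almost surely, (1) has a unique solution whenever $|T|\ge d$.

**Definition 1** (*Violation and support*). The violation probability of $x$ is $V(x)=\mathbb P\{\delta:g(x,\delta)>0\}$. The support set $\operatorname{supp}(T)$ consists of the scenarios whose removal lowers the optimal value of (1).

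**Assumption 2** (*Full support*). For every $m\ge d$, almost surely $|\operatorname{supp}(S)|=d$.

Under these assumptions, almost surely, for all $I\subset T\subset S$ with $|I|=d$,

$$
I=\operatorname{supp}(T)\iff z(I)\text{ satisfies every scenario in }T, \tag{2}
$$

and in that case $z(T)=z(I)$. Indeed, the right-hand side gives $\operatorname{supp}(T)\subset I$, and the cardinalities agree. Conversely, deleting a non-support scenario preserves the solution and all $d$ support scenarios, and this can be repeated until only $I$ remains.

We write

$$
\Phi(m,\zeta,\epsilon)=\sum_{i=0}^{\zeta-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}.
$$

**Theorem 1** (*Campi & Garatti, 2008; Margellos, Prandini, & Lygeros, 2015, Theorem 3*). *Let $A$ map each set of $\zeta$ scenarios to a subset of $\Delta$. Suppose that for every $m\ge\zeta$, almost surely, exactly one $C\subset S$ with $|C|=\zeta$ satisfies $(S\setminus C)\cap A(C)=\emptyset$. Then, for this $C$ and every $\epsilon\in(0,1)$,*

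$$
\mathbb P^m\{\mathbb P(A(C))>\epsilon\}=\Phi(m,\zeta,\epsilon).
$$

In this setting, the selection of $C$ restricts each other scenario only to lie outside $A(C)$. Given $C$, the other scenarios are therefore independent with law $\mathbb P(\,\cdot\mid\Delta\setminus A(C))$. Also, (2) and Theorem 1 give

$$
\mathbb P^m\{V(z(S))>\epsilon\}=\Phi(m,d,\epsilon). \tag{3}
$$

## 3. Removing scenarios in a fixed order

Throughout the paper,

$$
r=q_1d+q_2,\qquad 0<q_2<d,\qquad \lceil r\rceil_d=(q_1+1)d,\qquad m\ge\lceil r\rceil_d+d.
$$

Set $S_0=S$ and $S_{j+1}=S_j\setminus\operatorname{supp}(S_j)$. Let $B=\operatorname{supp}(S_{q_1})$ be the last support set. For $M\subset B$ with $|M|=q_2$, define

$$
x_M=z(S_{q_1}\setminus M).
$$

Given an ordering $\sigma$ of the scenarios, the scheme returns $x_{M(\sigma)}$, where $M(\sigma)$ contains the first $q_2$ members of $B$.

**Theorem 2** (*Romao et al., 2023a, Theorem 3*). *Under Assumptions 1 and 2, for an ordering fixed in advance and every $\epsilon\in(0,1)$,*

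$$
\mathbb P^m\{V(x_{M(\sigma)})>\epsilon\}\le\Phi(m,\lceil r\rceil_d+d,\epsilon). \tag{4}
$$

The sum printed in that theorem starts at $i=1$. We read it as starting at $i=0$, as it does in Section 5.2 of the same paper.

## 4. Removing scenarios in the cheapest order

Every $q_2$-subset of $B$ arises from some ordering. Optimizing the ordering therefore returns

$$
\hat x\in\operatorname{argmin}\{c^\top x:\ x=x_M,\ M\subset B,\ |M|=q_2\}.
$$

Our results hold however ties are resolved.

### 4.1. A motivating example

Let $\delta=(u,y)\in\mathbb R^{d-1}\times\mathbb R$, and consider the minimum width layer problem

$$
\underset{(\theta,h)\in\mathbb R^{d-1}\times\mathbb R}{\text{minimize}}\quad h\qquad\text{subject to}\quad|y-u^\top\theta|\le h,\quad(u,y)\in T. \tag{5}
$$

This is the regression counterpart of the minimum width interval. It is fully supported whenever $\delta$ has a density (Garatti, Campi, & Carè, 2019). We first describe the construction informally for $d=3$ and $r=2$.

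Identify $\theta$ with the polynomial $p(X)=1+\theta_1X+\theta_2X^2$. With probability $s/m$, a scenario is an *anchor*: a very thin slab around the line $p(\nu)=0$, for a random node $\nu$. Each such line touches the parabola of perfect squares at its own point, $(1-X/\nu)^2$. The other scenarios are *local*. At each point of tangency, two families of local scenarios close in from opposite sides, and they are slack at all the other points of tangency.

Suppose that exactly three anchors are sampled. They form the support set, and the ordering decides which one is kept. The solution then settles near the corresponding point of tangency, in the gaps left by its two families. A larger sum of gaps means both a lower cost and a larger violation probability. The three choices have nearly independent gaps, so $mV(\hat x)$ is approximately $s$ plus the largest of three independent Gamma variables of shape two.

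In higher dimension there are exponentially many choices, and each can be given its own local scenarios.

### 4.2. Main results

The first result holds simultaneously for all orderings.

**Theorem 3.** *Under Assumptions 1 and 2, for all $\epsilon_1,\epsilon_2\in(0,1)$ and $0<\gamma\le\pi<1$,*

$$
\mathbb P^m\Big\{\max_MV(x_M)>\epsilon_1+\epsilon_2\Big\}\le\Phi(m,\lceil r\rceil_d,\epsilon_1)+\frac{e^{-\gamma(m-\lceil r\rceil_d-d)\epsilon_2}}{[\pi(1-\gamma)]^{q_2}(1-\pi)^{d-q_2}}. \tag{6}
$$

For instance, $\pi=3/4$ and $\gamma=2/3$ turn the last term into $4^de^{-2(m-\lceil r\rceil_d-d)\epsilon_2/3}$, whatever the remainder.

For the lower bound, let $F_j(t)=1-\sum_{i<j}e^{-t}t^i/i!$ be the Gamma distribution function of shape $j$, and put

$$
K=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad T_k=\binom{\min\{q_2+k,d\}}{q_2}.
$$

**Theorem 4.** *Fix $d$, $r$, $0<s<t$ and $\eta>0$. For every sufficiently large $m$ there is a density on $\mathbb R^d$, depending on $m$, for which (5) satisfies Assumptions 1 and 2 and*

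$$
\mathbb P^m\Big\{V(\hat x)>\frac tm\Big\}\ge\sum_{k=0}^K\frac{e^{-s}s^{r+k}}{(r+k)!}\Big[1-F_{d-k}(t-s)^{T_k}\Big]-\eta. \tag{7}
$$

To compare the two theorems, fix $\beta\in(0,1)$. Let $\epsilon_m(d,r)$ be the infimum of the levels $\epsilon$ such that $\mathbb P^m\{V(\hat x)>\epsilon\}\le\beta$ for all programs in $d$ variables satisfying Assumptions 1 and 2. Along a sequence of pairs $(d,r)$, define

$$
\kappa_-=\liminf_{d\to\infty}\liminf_{m\to\infty}\frac{m\epsilon_m-\lceil r\rceil_d}{d},\qquad
\kappa_+=\limsup_{d\to\infty}\limsup_{m\to\infty}\frac{m\epsilon_m-\lceil r\rceil_d}{d}.
$$

If (4) applied to $\hat x$, it would give $\kappa_+\le1$ whenever $r=o(d^2)$.

Let $\psi(v)$ be the root $y\ge1$ of $y-1-\ln y=v$, and set

$$
E(\alpha,b)=\alpha\ln\Big(1+\frac b\alpha\Big)+b\ln\Big(1+\frac\alpha b\Big),\qquad H(\alpha)=E(\alpha,1-\alpha).
$$

Thus $H$ is the binary entropy.

**Theorem 5.** *Fix $\beta\in(0,1)$, and let $d\to\infty$ with $r=o(d^2)$ and $q_2/d\to\alpha\in(0,1)$.*

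*(a) If $\alpha\ge0.68$, then $\kappa_-=\kappa_+=\alpha\,\psi(H(\alpha)/\alpha)$.*

*(b) For every $\alpha$,*

$$
\kappa_+\le\kappa^\star:=\min_{0<\gamma<1}\frac1\gamma\ln\frac{2-\gamma}{1-\gamma}\approx2.077,
$$

*and $\kappa_-=\kappa_+=\kappa^\star$ at a value $\alpha^\star\approx0.738$.*

*(c) For every $\alpha$ and every $0<b\le\min\{1/2,1-\alpha\}$,*

$$
\alpha+(1-b)\Big[\psi\Big(\frac{E(\alpha,b)}{1-b}\Big)-1\Big]\le\kappa_-\le\kappa_+\le\psi\Big(\alpha\ln\frac e\alpha\Big)-1. \tag{8}
$$

*In particular, $\kappa_->1$ if $\alpha\ge0.15$, and $\kappa_+<1$ if $\alpha\le0.09$.*

These bounds do not depend on $\beta$. For $\alpha\ge0.15$, the level obtained from (4) at any fixed confidence can thus be exceeded with probability tending to one. The upper bounds hold for any selection among the $x_M$. In cases (a) and (b), selecting by cost is therefore as risky, to first order, as selecting by largest violation probability.

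The effect does not need an exponential search. When $r=d-1$, there are only $d$ alternatives to compare.

**Corollary 6.** *Fix $\beta\in(0,1)$ and let $r=d-1$. As $d\to\infty$, both $\liminf_m m\epsilon_m$ and $\limsup_m m\epsilon_m$ equal $2d+(1+o(1))\sqrt{2d\ln d}$.*

Removing the whole support set has the guarantee $2d+O(\sqrt d)$ on this scale (Romao et al., 2023b). Keeping the cheapest of its members cannot improve the cost, and it has a worse guarantee.

## 5. Numerical examples

### 5.1. Comparison with existing bounds

The table evaluates Theorem 5. In the first three columns the bounds are rounded outwards, with $b=0.33$, $0.5$ and $0.5$. In the last three they coincide. The fixed-order bound (4) corresponds to the value $1$.

| $\alpha$ | 0.05 | 0.25 | 0.50 | 0.75 | 0.90 | 0.99 |
|---|---|---|---|---|---|---|
| Lower bound on $\kappa_-$ | 0.59 | 1.28 | 1.84 | 2.076 | 1.895 | 1.361 |
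| Upper bound on $\kappa_+$ | 0.78 | 1.53 | 1.92 | 2.076 | 1.895 | 1.361 |

For $r=3d/4$, the exact first-order level is about $3.08\,d/m$, whereas (4) gives $2d/m$. The bound $\binom{r+d-1}{r}\Phi(m,r+d,\epsilon)$ of Campi and Garatti (2011), where it applies, gives about $4.66\,d/m$.

### 5.2. The minimum width layer program

Take $d=200$, $r=150$ and $\epsilon=520/m$. By the Chernoff bound, the right-hand side of (4) is at most $e^{-120+400\ln1.3}<10^{-6}$.

Now take $s=205$ in (7). The bracket is at least $1-e^{-a_k}$, where

$$
a_k=T_k\,e^{-315}\frac{315^{199-k}}{(199-k)!}.
$$

This sequence is log-concave, with $\ln a_{15}>12$ and $\ln a_{99}>6$. Hence $a_k>400$ for $15\le k\le99$. By Chernoff bounds, a Poisson variable of mean $205$ lies in $[165,249]$ with probability above $0.977$.

For large $m$, a level certified with confidence $1-10^{-6}$ under a fixed ordering is therefore exceeded with probability above $0.97$ under the cheapest ordering.

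## 6. Conclusion

Choosing the removal order by cost can invalidate the rounded guarantee, even for fully-supported linear programs. Theorem 3 provides a replacement for fully-supported programs. For large samples and large dimension, with $r=o(d^2)$, its constant is optimal at the worst remainder and at all remainder proportions from $0.68$ upwards.

The exact constant for smaller proportions remains open. Our fully-supported examples also need $m$ to be at least exponential in $d$. Remark 1 below removes that need, but gives up Assumption 2.

## Appendix A. Proof of Theorem 3

The second step adapts the random deletion method of Clarkson and Shor (1989), with different deletion rates inside and outside the last support set.

*Step 1: The part shared by all orderings*

Put $\zeta=\lceil r\rceil_d$. For a set $C$ of $\zeta$ scenarios, run the $q_1+1$ stages of the cascade on $C$ alone. Let $A(C)$ be the set of $\delta\in\Delta$ violated by at least one of the resulting solutions.

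Applying (2) stage by stage shows that $(S\setminus C)\cap A(C)=\emptyset$ if and only if $C=\bigcup_{j=0}^{q_1}\operatorname{supp}(S_j)$. For this $C$, Theorem 1 gives

$$
\mathbb P^m\{\mathbb P(A(C))>\epsilon_1\}=\Phi(m,\zeta,\epsilon_1). \tag{A.1}
$$

Condition on $C$, which determines $B$. The $n=m-\zeta$ scenarios in $S\setminus C$ are independent with law $Q=\mathbb P(\,\cdot\mid\Delta\setminus A(C))$. If $V_Q$ denotes violation probability under $Q$, then

$$
V(x)\le\mathbb P(A(C))+V_Q(x). \tag{A.2}
$$

*Step 2: The part that depends on the ordering*

Consider all pairs of index sets $Z\subset B$ and $D\subset S\setminus C$ with $|Z|+|D|=d$. For each pair, let $v=V_Q(z(Z\cup D))$, and let $j$ be the number of members of $B$ violated by $z(Z\cup D)$. Given $C$, both are functions of the scenarios in $D$.

Independently delete each member of $B$ with probability $\pi$, and each member of $S\setminus C$ with probability $\gamma$. Consider the event that $Z\cup D$ survives and that all scenarios of $S_{q_1}$ violated by its solution are deleted. By (2), $Z\cup D$ is then the support set of the survivors. These events are therefore disjoint, so

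$$
\sum_{Z,D}\mathbb E\Big[(1-\pi)^{|Z|}\pi^j(1-\gamma)^{|D|}\big(1-(1-\gamma)v\big)^{n-|D|}\Big]\le1. \tag{A.3}
$$

Call a pair *bad* if $|Z|\le d-q_2$, $j\le q_2$ and $v>\epsilon_2$. If $V_Q(x_M)>\epsilon_2$ for some $M$, then the support set of $x_M$ is a bad pair whose solution satisfies all of $S\setminus C$. Thus

$$
\Pr\Big\{\max_MV_Q(x_M)>\epsilon_2\,\Big|\,C\Big\}\le\sum_{Z,D}\mathbb E\big[\mathbf 1_{\rm bad}\,(1-v)^{n-|D|}\big]. \tag{A.4}
$$

Since $1-\pi\le1-\gamma$, a bad pair satisfies

$$
(1-\pi)^{|Z|}\pi^j(1-\gamma)^{|D|}\ge(1-\pi)^{d-q_2}[\pi(1-\gamma)]^{q_2}.
$$

Since $1-v\le(1-\gamma v)(1-(1-\gamma)v)$, it also satisfies

$$
(1-v)^{n-|D|}\le e^{-\gamma(n-d)\epsilon_2}\big(1-(1-\gamma)v\big)^{n-|D|}.
$$

By (A.3), the right-hand side of (A.4) is at most the last term of (6). Together with (A.1) and (A.2), this proves the theorem. ∎

## Appendix B. Proof of Theorem 4

The squared polynomials below are the classical device for neighborly polytopes (Gale, 1963). We use them to obtain many independent costs, as in the random energy model of Derrida (1981).

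We first check Assumptions 1 and 2 for (5) under any density. Almost surely:

- any $d-1$ of the vectors $u_i$ are linearly independent;
- any $d$ of the vectors $(u_i,y_i)$ are linearly independent;
- for all choices of signs, so are any $d$ vectors $(u_i,\pm1)$ and any $d+1$ vectors $(u_i,y_i,\pm1)$ with distinct indices.

With at least $d$ scenarios, an optimum therefore exists, has $h>0$, and has at most $d$ active scenarios. Optimality requires a vanishing convex combination of their signed regressors, and this needs $d$ positive multipliers. Complementary slackness gives uniqueness. Removing an active scenario destroys optimality, whereas removing an inactive one does not.

*Step 1: The distribution*

Identify $\theta$ with $p(X)=1+\sum_{j=1}^{d-1}\theta_jX^j$, and put $\|p\|=1+\|\theta\|_1$. A scenario is an affine function $f$ of $\theta$, and its constraint is $|f(p)|\le h$.

Fix a large integer $L$. For $J\subset\{1,\dots,L\}$ with $|J|\le K+1$, define

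$$
p_J(X)=\prod_{\nu\in J}(1-X/\nu)^2
$$

and the $d-|J|$ affine functions

$$
\ell_{J,i}(p)=p(-i)-p_J(-i)\quad(1\le i<d-|J|),\qquad
\ell_{J,d-|J|}=-\sum_{i<d-|J|}\ell_{J,i}.
$$

These functions sum to zero. By interpolation, the first $d-|J|-1$ of them are affine coordinates on the flat

$$
\mathcal E_J=\{p:\ p(\nu)=0\text{ for all }\nu\in J\}.
$$

If $|J|\le K$, then $p_J$ has degree at most $d-1$ and is the origin of these coordinates.

Let $a$ be the maximum of $|\ell_{J',i}(p_J)|$ over all $(J',i)$ and all $|J|\le K$. Define

$$
h_k=h_0+(a+2)k,\qquad f_{J,i}(p)=h_{|J|}+\ell_{J,i}(p)-\Lambda\sum_{\nu\in J}p(\nu).
$$

Choose first $\Lambda$ and then $h_0$ so large that, for $|J|\le K$,

$$
f_{J',i}(p_J)\le h_{|J|}-2\quad\text{if }J'\ne J,\qquad f_{J',i}(p_J)\ge2\quad\text{for all }J'. \tag{B.1}
$$

This is possible. If $J'\subsetneq J$, the first inequality follows from the spacing of the $h_k$. If $J'\not\subset J$, then $\sum_{\nu\in J'}p_J(\nu)>0$, so it holds for large $\Lambda$. It does not involve $h_0$, which can then be chosen to give the second inequality.

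Finally, choose $\omega\in(0,1]$ so small that the following holds. Whenever $|J|\le K$, $p\in\mathcal E_J$ and $\max_i|\ell_{J,i}(p)|\le\omega$, every $f_{J',i}(p)$ is within $1$ of $f_{J',i}(p_J)$.

Put $\rho=m^{-2}$. Let $\xi$ be an affine function whose coefficients are uniform on $[-1,1]^d$, so that $|\xi(p)|\le\|p\|$. Draw a scenario as follows, with all ingredients independent.

- With probability $s/m$, draw an *anchor* $f(p)=\rho^{-1}p(\nu)+\rho\,\xi(p)$. Its node $\nu$ is uniform on $\{1,\dots,L\}$.
- Otherwise, draw a *local* scenario $f=f_{J,i}-w+\rho\,\xi$. Its family $(J,i)$ is uniform over all families, and its mark $w$ is uniform on $[0,\omega]$.

The term $\rho\xi$ ensures that the distribution has a density. Let $\mu$ be the probability of any one family. Below, $m$ is large, and all constants, including those in $O(\cdot)$, depend only on $d$ and $L$.

*Step 2: The support sets of the cascade*

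Consider a program whose anchors have at most $d-1$ distinct nodes. Evaluating its constraints at $\prod_\nu(1-X/\nu)$ shows that its optimal value is at most a constant $\bar h$.

On the other hand, interpolation gives $c_1>0$ such that $\max_\nu|p(\nu)|\ge c_1\|p\|$ over any $d$ distinct nodes. A point $(p,h)$ that satisfies anchors at $d$ distinct nodes thus has $h\ge(c_1/\rho-\rho)\|p\|$. For large $m$ this exceeds $\bar h$, and it exceeds $|f(p)|=O(\|p\|)$ for every local scenario. Consequently:

1. If a program has anchors at $d$ or more distinct nodes, its support set consists of anchors.
2. A point with $h\le\bar h$ violates every possible anchor, except at $d-1$ nodes at most.

Let $N$ be the number of sampled anchors. Condition on their indices, with $N=r+k$ and $0\le k\le K$. Consider three events:

- (E1) The sampled anchors have distinct nodes.
- (E2) Every family contains more than $d$ sampled scenarios.
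- (E3) For each set of at most $d-2$ sampled anchors, the solution for that set together with all sampled local scenarios violates every other sampled anchor.

By fact 2, independence and a union bound, (E1) or (E3) fails with probability at most $(N^2+N2^Nd)/L$. For fixed $L$, the probability of (E2) tends to one as $m\to\infty$. Assume that all three hold.

By fact 1, the first $q_1$ stages remove only anchors, and $q_2+k$ anchors remain. If $q_2+k\ge d$, then $B$ consists of $d$ of them. Otherwise, (E3) shows that $B$ contains all of them.

There are therefore exactly $T_k$ choices of $M$ that consist of anchors. Each leaves a different set of $k$ nodes. Call the collection of these node sets $\mathcal J$. By (2), a support set made of anchors is also the support set of the remaining anchors alone. Hence $\mathcal J$ is determined by the anchors.

*Step 3: A low cost forces a large violation probability*

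Let $w_{J,i}$ be the smallest sampled mark in family $(J,i)$, and put

$$
W_J=\sum_{i=1}^{d-k}w_{J,i}\quad(J\in\mathcal J),\qquad W=\max_{J\in\mathcal J}W_J.
$$

For $J\in\mathcal J$, take $p\in\mathcal E_J$ with $\ell_{J,i}(p)=w_{J,i}-W_J/(d-k)$ for all $i$. Such a point exists because these numbers sum to zero.

Apart from the noise $\rho\xi(p)$, every sampled local scenario takes a value in $[0,\,h_k-W_J/(d-k)]$ at $p$. For the families of $J$, this follows from the minimality of $w_{J,i}$. For the others, it follows from (B.1) and the choice of $\omega$. The anchors with nodes in $J$ take values $O(\rho)$. It follows that $\hat x=(\hat p,\hat h)$ satisfies

$$
\hat h\le h_k-\frac{W}{d-k}+O(\rho). \tag{B.2}
$$

By (E2), every family retains a scenario. Those in the families $(\emptyset,i)$ give $|\hat p(-i)|\le O(1)+\rho\|\hat p\|$ for $1\le i<d$. Since $\hat p(0)=1$, interpolation yields $\|\hat p\|=O(1)$. Hence $\hat p(\nu)=O(\rho)$ at the node of each retained anchor.

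Let $J$ be any set of at most $K+1$ retained nodes. For a suitable constant $c_2$, the point $\hat x$ violates every scenario of family $(J,i)$, sampled or not, whose mark is less than

$$
v_{J,i}=h_{|J|}+\ell_{J,i}(\hat p)-\hat h-c_2\rho.
$$

Each family contains a satisfied scenario, so $v_{J,i}\le\omega\le1$. Moreover,

$$
\frac1{d-|J|}\sum_iv_{J,i}=h_{|J|}-\hat h-c_2\rho. \tag{B.3}
$$

If more than $k$ anchors were retained, we could take $|J|=k+1$. By (B.2), the average in (B.3) would be at least $2-O(\rho)>1$, a contradiction. So exactly $k$ anchors are retained. For their node set $J$, (B.2) and (B.3) give $\sum_iv_{J,i}\ge W-O(\rho)$.

Family $(J,i)$ contributes at least $\mu v_{J,i}/\omega$ to $V(\hat x)$. Adding the anchors that are violated by fact 2, we obtain

$$
mV(\hat x)\ge s\Big(1-\frac dL\Big)+\frac{m\mu}{\omega}W-O(1/m). \tag{B.4}
$$

*Step 4: Passing to the limit*

Given the anchors, the $m-N$ local scenarios are independent. For fixed numbers $\tau_{J,i}\ge0$, the probability that $m\mu w_{J,i}/\omega>\tau_{J,i}$ in all families is

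$$
\Big(1-\frac{\sum\tau_{J,i}}{m-s}\Big)^{m-N}\longrightarrow e^{-\sum\tau_{J,i}}.
$$

The rescaled minima thus converge to independent unit exponential variables. Distinct members of $\mathcal J$ use disjoint families. Hence the distribution function of $m\mu W/\omega$ converges to $F_{d-k}^{T_k}$, whatever $\mathcal J$ is. Finally, $N$ converges to a Poisson variable of mean $s$.

Use (B.4), subtract the failure probabilities of (E1)–(E3), and sum over $k$. Choosing first $L$ and then $m$ large proves (7). ∎

**Remark 1.** The sample size can be kept fixed if a scenario may carry many constraints. Let each non-anchor scenario consist of $G$ independent local constraints, and take $\rho=G^{-2}$. This program does not satisfy Assumption 2. However, on (E1) with $d-q_2\le k\le K$, every support set up to $B$ still consists of $d$ anchors. Step 3 then applies to the $(m-N)G$ local constraints. As $G\to\infty$ and then $L\to\infty$, the resulting lower bound on $V(\hat x)$ converges in distribution to

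$$
\frac sm+\Big(1-\frac sm\Big)\big(1-e^{-Y/(m-N)}\big),
$$

where $Y$ has distribution function $F_{d-k}^{T_k}$.

## Appendix C. Proofs of Theorem 5 and Corollary 6

We use three standard facts. First, $\Phi(m,\zeta,t/m)\to1-F_\zeta(t)$ as $m\to\infty$. Second, by Chebyshev's inequality, $1-F_\zeta(\zeta+\eta d)\to0$ for fixed $\eta>0$ and $\zeta=o(d^2)$. Third, locally uniformly in $y>1$,

$$
1-F_j(yj)=\exp\{-j(y-1-\ln y)+o(j)\}. \tag{C.1}
$$

*Step 1: The lower bound in (8)*

By continuity, we may assume $b<\min\{1/2,1-\alpha\}$. Take

$$
s=r+bd,\qquad t=s+y(1-b)d,\qquad 1<y<\psi\Big(\frac{E(\alpha,b)}{1-b}\Big).
$$

Since $s=o(d^2)$, the Poisson weights in (7) concentrate on $k=bd+o(d)$. For these $k$, Stirling's formula gives $\ln T_k=dE(\alpha,b)+o(d)$. By (C.1), $T_k(1-F_{d-k}(t-s))\to\infty$ uniformly, so the sum in (7) tends to one. Finally,

$$
t=\lceil r\rceil_d+[\alpha+(1-b)(y-1)]\,d+o(d).
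$$

Letting $y$ increase to its upper limit proves the bound. For $\alpha\ge1/2$, the choice $b=1-\alpha$ gives

$$
\kappa_-\ge\alpha\,\psi(H(\alpha)/\alpha). \tag{C.2}
$$

*Step 2: Parts (a) and (b)*

In (6), take $\epsilon_1=(\lceil r\rceil_d+\eta d)/m$, with $\eta>0$ arbitrarily small. For all $0<\gamma\le\pi<1$, we obtain

$$
\kappa_+\le\frac{-\alpha\ln[\pi(1-\gamma)]-(1-\alpha)\ln(1-\pi)}{\gamma}. \tag{C.3}
$$

For (a), put $y=\psi(H(\alpha)/\alpha)$, $\pi=\alpha$ and $\gamma=1-1/y$. The ratio $H(\alpha)/\alpha$ is decreasing, and

$$
H(0.68)/0.68<0.93<3.125-1-\ln3.125.
$$

Thus $y<3.125\le1/(1-\alpha)$, which gives $\gamma\le\pi$. The right-hand side of (C.3) equals $(H(\alpha)+\alpha\ln y)/\gamma=\alpha y$. This matches (C.2).

For (b), take $\pi=1/(2-\gamma)$. Then $\pi\ge\gamma$ and $\pi(1-\gamma)=1-\pi$, so (C.3) gives $\kappa_+\le\kappa^\star$.

Now let $\gamma$ attain the minimum that defines $\kappa^\star$. Put $\alpha^\star=1/(2-\gamma)>1/2$ and $y=1/(1-\gamma)=\alpha^\star/(1-\alpha^\star)$. Stationarity gives $\kappa^\star=\alpha^\star y$. Therefore

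$$
\alpha^\star(y-1)=\gamma\kappa^\star=-\ln(1-\alpha^\star)=H(\alpha^\star)+\alpha^\star\ln y.
$$

Hence $y=\psi(H(\alpha^\star)/\alpha^\star)$, and (C.2) gives $\kappa_-\ge\kappa^\star$ at $\alpha^\star$.

*Step 3: The upper bound in (8)*

Suppose first that $q_1=0$. Let $U$ be the set of sampled scenarios violated by $x_M$. Then $U\subset\operatorname{supp}(S)$, $|U|\le q_2$ and $x_M=z(S\setminus U)$.

Fix an index set $U$ of size $j\le q_2$, put $D=S\setminus U$, and define

$$
\chi(D)=\Pr\{U\subset\operatorname{supp}(D\cup U),\ V(z(D\cup U))\le\epsilon_1\mid D\}.
$$

Draw $m$ new scenarios, and add each one to $D$ independently with probability $\alpha$. For a $j$-subset $U'$ of the new scenarios, consider the event that:

- $U'$ has the two properties in the definition of $\chi$;
- all members of $U'$ are added;
- no added scenario is violated by $z(D\cup U')$.

By (2), $U'$ is then exactly the set of new scenarios that support the enlarged program. These events are disjoint, so

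$$
\binom mj\alpha^j(1-\alpha\epsilon_1)^m\chi(D)\le1.
$$

A union bound over $U$, with (3) applied to $S$ and to $D$, now gives

$$
\mathbb P^m\Big\{\max_MV(x_M)>\epsilon_2\Big\}\le\Phi(m,d,\epsilon_1)+\sum_{j=0}^{q_2}\frac{\Phi(m-j,d,\epsilon_2)}{\alpha^j(1-\alpha\epsilon_1)^m}. \tag{C.4}
$$

Take $\epsilon_1=(1+\eta)d/m$ and $\epsilon_2=yd/m$, and let $m\to\infty$. The limit of the first term vanishes as $d\to\infty$. By (C.1), the limit of the sum is at most

$$
\exp\big\{d\,[\alpha(1+\eta)-\alpha\ln\alpha-(y-1-\ln y)]+o(d)\big\}.
$$

This vanishes if $y>\psi(\alpha\ln(e/\alpha))$ and $\eta$ is small.

If $q_1>0$, condition on the first $q_1$ support sets, as in Appendix A. The conditional law of the remaining scenarios is absolutely continuous with respect to $\mathbb P$, so it satisfies both assumptions. Apply (C.4) to those $m-q_1d$ scenarios. By (A.1) and (A.2) with $\zeta=q_1d$, the earlier stages add at most $(q_1d+\eta d)/m$ to the violation probability, with probability tending to one. Since $q_1d=\lceil r\rceil_d-d$, the upper bound in (8) follows.

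*Step 4: The two ranges in (c)*

For $\alpha\le0.09$, we have $\alpha\ln(e/\alpha)<0.3068<1-\ln2$, so $\kappa_+<1$.

For $0.15\le\alpha\le0.6$, take $b=0.4$. The lower bound in (8) increases with $\alpha$. It exceeds one at $\alpha=0.15$ because

$$
E(0.15,0.4)/0.6>0.537>\tfrac{29}{12}-1-\ln\tfrac{29}{12}.
$$

For $\alpha\ge0.6$, concavity gives $H(\alpha)\ge2(1-\alpha)\ln2>1-\alpha+\alpha\ln\alpha$. This means that $\psi(H(\alpha)/\alpha)>1/\alpha$, and (C.2) completes the proof of Theorem 5. ∎

*Step 5: The case $r=d-1$*

Fix $\eta\in(0,1)$. In (6), take $\pi=1-1/d$ and $\gamma=\sqrt{2\ln d/d}$, with

$$
m\epsilon_1=d+\eta\sqrt{d\ln d},\qquad m\epsilon_2=d+(1+\eta)\sqrt{2d\ln d}.
$$

In the limit $m\to\infty$, the first term is $O(1/\ln d)$ and the second is $O(d^{-2\eta})$. This proves the upper bound.

In (7), take $s=d+\sqrt d\,(\ln d)^{1/4}$ and $t=2d+(1-\eta)\sqrt{2d\ln d}$. The Poisson weights concentrate on $1\le k\le2\sqrt d\,(\ln d)^{1/4}$, where $T_k=d$. Uniformly on this range, the moderate deviation estimate for sums of exponential variables gives

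$$
1-F_{d-k}(t-s)=d^{-(1-\eta)^2+o(1)}.
$$

The sum in (7) therefore tends to one, which proves Corollary 6. ∎
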